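# The Price of Unknown Timing in LQR Control with a Sparse Recurring Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disturbance-aware policy of Pfrommer and Sojoudi anticipates sparse disturbances by using a given probabilistic model of their times. We determine the cost of not having this model. We consider a controllable and observable Linear Quadratic Regulator (LQR) with stationary terminal cost, in which a known disturbance vector recurs $k$ times at gaps of length at least logarithmic in $k$. Regret is measured against disturbance-aware policies whose model depends on the time since the last disturbance. For independent gaps with a common unknown law, the minimax regret is asymptotic to an explicit constant times $\log^2k$. For adversarial gaps it is $k^{r/(3r+1)}$ up to logarithmic factors, where $r$ is the order to which the optimal feedforward response vanishes at zero frequency. For the worst disturbance direction the exponent is $(\nu-1)/(3\nu-2)$, where $\nu$ is the controllability index. The upper bounds are independent of the time horizon, and the lower bounds cover all nonlinear and randomized policies.

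## I. Introduction

A controller that knows what a recurring fault will do can act before the fault arrives, provided that it also knows roughly when to expect it. Pfrommer and Sojoudi [1] study this situation in LQR control. They derive the optimal policy for known disturbance values and a known probabilistic model of the times, and show that it approaches ordinary LQR control as the modeled probabilities vanish. They also bound the regret of ordinary LQR control independently of the horizon. They suggest that the model could be inferred from data, but do not pursue this. We show how far that suggestion can be carried for a recurring disturbance. Our notion of sparsity is the spaced model of [2].

Learning the times of recurring events is a classical topic in information theory. Under logarithmic loss, the minimax redundancy of renewal processes over $T$ steps is $\Theta(\sqrt T)$ [3]. The corresponding next-symbol prediction problem is treated in [4], [5], and online learning of parametric hazard models in [6]. The control problem has a different loss. Each event matters through the response of a linear filter, and we find that the zeros of this filter at zero frequency decide the rate.

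In online control with adversarial disturbances, regret against linear feedback is $\tilde O(\sqrt T)$ for convex costs [7] and polylogarithmic in $T$ for known quadratic costs [8]. Xu [9] treats general policy classes and obtains regret $O(\log N)$ against $N$ policies under strong convexity. Our benchmark is nonlinear and has one parameter for each possible waiting time, so discretizing it gives a bound that grows with the longest gap. Other work compares with the causal controller that knows the law of independent disturbances [10], or with the offline optimum [11], [12]. The controllability index is known to govern the difficulty of learning unknown dynamics [13]. Here the dynamics are known, and the index determines the exponent of the regret. Section II-A lists our results.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $[a..b]$ for the integers from $a$ to $b$. Throughout, $L=\log k$ and $k$ is sufficiently large. Positive constants $c,C$ may change from line to line. They, and the threshold on $k$, may depend on the system and the disturbance vector, but never on the horizon, the spacing or the gaps. The controllability index $\nu$ is the least $i$ for which $[B,AB,\dots,A^{i-1}B]$ has full row rank.

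## II. Problem Statement

Consider the system and cost
$$
x_{t+1}=Ax_t+Bu_t+d_t,\qquad J=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. The disturbance equals a known vector $w\ne0$ at times $t_1<\dots<t_k<T$ and vanishes otherwise. The *gaps* are $\tau_j=t_j-t_{j-1}$, with $t_0=-1$. For $a\in[1..\tau_j]$, the time $t_{j-1}+a$ has *age* $a$.

**Assumption 1.** $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, and $Q_T$ is the stabilizing solution $P\succ0$ of the algebraic Riccati equation.

Put $\Sigma=R+B^\top PB$, $K=\Sigma^{-1}B^\top PA$ and $F=(A-BK)^\top$. The *feedforward response* is
$$
g_s=G_sw,\qquad G_s=\Sigma^{-1/2}B^\top F^sP\qquad(s\ge0),
$$
with $g_s=0$ for $s<0$. Write $\|g\|_2^2=\sum_s\|g_s\|^2$, and let $r(w)$ be the order of the zero of $g(z)=\sum_sg_sz^s$ at $z=1$.

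**Assumption 2.** Every gap is at least an integer $\Delta$ for which $k\sum_{s\ge\Delta}\|G_s\|\le\sum_{s\ge0}\|G_s\|$.

Since $F$ is stable, a spacing of order $\log k$ suffices. Any larger $\Delta$ is allowed, so the disturbances may be arbitrarily sparse.

Write the input as $u_t=-Kx_t-\Sigma^{-1/2}y_t$, and let $y_{j,a}$ be the value of $y_t$ at age $a$ of gap $j$. Three kinds of policies are relevant.

1. The **blind policy** uses $y=0$. Its cost is $J^b$.

2. The **disturbance-aware policy** with model $p\in[0,1]^{\mathbb N}$ treats $p_a$ as the probability of a disturbance at age $a$, given that this age is reached. It uses
$$
y_{j,a}=\bar g_a(p):=\sum_{s\ge0}p_{a+s}\prod_{i=0}^{s-1}(1-p_{a+i})\,g_s. \tag{1}
$$
This is the policy of [1, Theorem 1] for one remaining disturbance, with its clock restarted after every disturbance. If a random gap $\tau$ has hazard $p$, then $\bar g_a(p)=\mathbb E[g_{\tau-a}\mid\tau\ge a]$. The cost is $J^p$.

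3. A **learning policy** $\pi$ is any causal policy, possibly randomized, that knows the system, $w$ and $k$. Equivalently, it chooses $(y_{j,a})_{a\ge1}$ as a function of $\tau_1,\dots,\tau_{j-1}$. Its cost is $J^\pi$.

All policies use $y_t=0$ after $t_k$, which is optimal. Their costs then do not depend on $T>t_k$, so we place no upper limit on the gaps. The minimax regrets are
$$
\mathcal R^{\rm iid}_k(w)=\inf_\pi\sup_p\ \mathbb E\,[J^\pi-J^p],\qquad
\mathcal R_k(w)=\inf_\pi\sup_{\tau_1,\dots,\tau_k\ge\Delta}\Big(\mathbb E J^\pi-\inf_pJ^p\Big).
$$
In the first, the gaps are independent with hazard $p$, which ranges over all laws on the integers $\ge\Delta$. Clearly $\mathcal R_k\ge\mathcal R_k^{\rm iid}$.

Some restriction on the benchmark models is needed for learning to be possible. An arbitrary model indexed by calendar time, as in [1], can encode the exact times and reproduce the offline optimum.

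### A. Contributions

All results hold under Assumptions 1 and 2. Section III reduces the control problem to a prediction problem and proves that $\mathcal R^{\rm iid}_k(w)\sim\frac12\|g\|_2^2\log^2k$. For comparison, the blind policy has regret linear in $k$ when the gaps are equal.

Section IV contains the main result. No policy has adversarial regret below $ck^{r/(3r+1)}$, where $r=r(w)$, and an explicit deterministic policy matches this within a factor $O(\log^6k)$. The order $r(w)$ takes exactly the values $0,\dots,\nu-1$. Systems with $\nu=1,2,3,4,\dots$ therefore have worst-case exponents $0,\frac14,\frac27,\frac3{10},\dots$, whatever their cost matrices. In particular, some disturbance direction separates adversarial from independent timing polynomially if and only if $\operatorname{rank}B<n$.

## III. Learning the Disturbance-Aware Policy

### A. Reduction to prediction

Identity (3) below shows that both regrets are independent of $x_0$ and homogeneous of degree two in $w$. In all proofs we therefore normalize $\|w\|\sum_s\|G_s\|=1$, so that
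$$
\sum_s\|g_s\|\le1,\qquad\sum_{s\ge\Delta}\|g_s\|\le1/k. \tag{2}
$$
Define the *saving* of an array $y$ by
$$
\Gamma(y)=\sum_{j=1}^k\sum_{a=1}^{\tau_j}\Big(2\langle y_{j,a},g_{\tau_j-a}\rangle-\|y_{j,a}\|^2\Big).
$$
An array is *stationary* if it does not depend on $j$.

**Lemma 1.** *Under the normalization above, the following hold.*

*(i) Projecting each $y_{j,a}$ onto the unit ball neither increases the cost nor decreases $\Gamma$.*

*(ii) If all $\|y_{j,a}\|\le1$, the resulting cost $J$ satisfies $|J^b-J-\Gamma(y)|\le2$. Deleting from $\Gamma$ any inner products with $\tau_j-a\ge\Delta$ changes it by at most $2$.*

*(iii) Among stationary arrays, $\Gamma$ is maximized by an array $q^*$ of the form (1), and $\sum_a\|q^*_a\|\le1+L$.*

*Proof.* We complete the square as in [8], [11]. The Riccati equation gives
$$
J=x_0^\top Px_0+\sum_t\Big(\|y_t\|^2+2d_t^\top P(Ax_t+Bu_t)+d_t^\top Pd_t\Big).
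$$
The vector $Ax_t+Bu_t$ differs from its blind value by $-\sum_{i\le t}(A-BK)^{t-i}B\Sigma^{-1/2}y_i$. Hence
$$
J^b-J=\sum_t\big(2\langle y_t,f_t\rangle-\|y_t\|^2\big),\qquad f_t=\sum_jg_{t_j-t}. \tag{3}
$$
Both $f_t$ and $g_s$ lie in the unit ball, which proves (i). The inner products in (3) that are absent from $\Gamma$ have lag $t_j-t\ge\tau_j\ge\Delta$. Both claims in (ii) now follow from (2).

For (iii), let $N_a=\#\{j:\tau_j\ge a\}$. By least squares, the optimal $q_a^*$ is the average of $g_{\tau_j-a}$ over these $N_a$ gaps, and we take $q^*_a=0$ if $N_a=0$. This is (1) for the empirical hazard. The $i$-th largest gap $\tau$ has $N_\tau\ge i$, so
$$
\sum_a\|q_a^*\|\le\sum_j\sum_{a\le\tau_j}\frac{\|g_{\tau_j-a}\|}{N_a}\le\sum_j\frac1{N_{\tau_j}}\le1+L.\qquad\blacksquare
$$

Up to an additive constant, we may thus replace the cost by $-\Gamma$ in both regrets. For independent gaps with hazard $p$, the array (1) maximizes $\mathbb E\Gamma$ over all causal policies. The benchmark is then within a constant of the best causal policy that knows the law.

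### B. Regret for independent gaps

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathcal R_k^{\rm iid}(w)=\tfrac12\|g\|_2^2\log^2k+O(\log k\,\log\log k).
$$

*Proof. Upper bound.* Let $S_a=\Pr(\tau\ge a)$. The expected loss in saving is $\sum_{j,a}S_a\,\mathbb E\|y_{j,a}-\bar g_a(p)\|^2$. Take $y_{j,a}$ to be the average of $g_{\tau_i-a}$ over the $N$ earlier gaps with $\tau_i\ge a$, or zero if $N=0$. Given $N$, its mean squared error is at most $\mathbb E[\|g_{\tau-a}\|^2\mid\tau\ge a]/\max(N,1)$.

Here $N$ is binomial with parameters $j-1$ and $S_a$, and
$$
\frac1{\max(N,1)}\le\frac1{N+1}+\frac3{(N+1)(N+2)}.
$$
Thus $\mathbb E[1/\max(N,1)]\le f(jS_a)$, where $f(x)=\min(1,x^{-1}+3x^{-2})$. Since $f$ and $S$ are nonincreasing, gap $j$ contributes at most
$$
\sum_s\Pr(\tau=s)\sum_{a\le s}\|g_{s-a}\|^2f(jS_a)\le\|g\|_2^2\int_0^1f(jx)\,dx\le\|g\|_2^2\,\frac{\log j+4}{j}.
$$
Summing over $j$ gives $\frac12\|g\|_2^2L^2+O(L)$.

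*Lower bound.* We use a stick-breaking prior [14]. The hazards at the ages $i\Delta$, $i\ge1$, are independent variables $h_i\sim\mathrm{Beta}(1,L)$, and all other hazards vanish. Call the ages $[(i-1)\Delta+1..i\Delta]$ block $i$. By Lemma 1(ii), we may delete the inner products for which $a$ lies in an earlier block than $\tau_j$.

The benchmark has at least the expected saving of the stationary array that equals $h_ig_{i\Delta-a}$ on block $i$. Whenever a gap enters block $i$, any policy loses to this array, in conditional expectation, at least the posterior variance of $h_i$ multiplied by
$$
\sum_{s<\Delta}\|g_s\|^2\ge\|g\|_2^2-k^{-2}.
$$
After $N$ observations the expected posterior variance is $\mathbb E[h_i(1-h_i)]/(N+L+1)$.

The number $N_i$ of gaps entering block $i$ is independent of $h_i$ and of the sequence of trials in that block. Given the hazards, it is binomial with parameters $k$ and $S=\prod_{i'<i}(1-h_{i'})$. Jensen's inequality gives $\mathbb E[\log(N_i+1)\mid S]\ge-\log\mathbb E[(N_i+1)^{-1}\mid S]\ge\log(kS)$. Since $\mathbb E\log(1-h_i)=-1/L$,
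$$
\sum_i\mathbb E\sum_{N<N_i}\frac1{N+L+1}\ge\sum_{i\ge1}\Big(\log\frac k{L+1}-\frac{i-1}L\Big)_+\ge\frac L2\log^2\frac k{L+1}.
$$
Multiplying by $\mathbb E[h_i(1-h_i)]=L/((L+1)(L+2))$ and by $\|g\|_2^2-k^{-2}$ completes the proof. $\blacksquare$

For independent gaps, the leading term sees the system only through $\|g\|_2$. For adversarial gaps, the system also changes the rate.

## IV. Adversarial Timing Regret

We first identify the possible values of $r(w)$. We then state the main theorem and deduce it from the bounds proved in Sections IV-A and IV-B.

**Lemma 2.** *Under Assumption 1, for $i\ge1$, we have $r(w)\ge i$ if and only if*
$$
[B,AB,\dots,A^{i-1}B]^\top(I-F)^{-i}Pw=0.
$$
*Consequently $r(w)$ takes exactly the values $0,\dots,\nu-1$ on nonzero vectors.*

*Proof.* The $j$-th Taylor coefficient of $g$ at $1$ is $\Sigma^{-1/2}B^\top F^j(I-F)^{-j-1}Pw$. Put $\xi=(I-F)^{-i}Pw$. The first $i$ coefficients vanish exactly when $B^\top F^j(I-F)^{i-1-j}\xi=0$ for all $j<i$. The polynomials $x^j(1-x)^{i-1-j}$ span those of degree less than $i$. The condition therefore says that $\xi$ is orthogonal to the range of $[B,\dots,(A-BK)^{i-1}B]$, and this range does not depend on $K$. Its dimension increases strictly with $i$ until it reaches $n$ at $i=\nu$. $\blacksquare$

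**Theorem 2.** *Under Assumptions 1 and 2, fix $w\neq0$ and let $r=r(w)$. For all large $k$,*
$$
c\max\{k^{r/(3r+1)},\log^2k\}\le\mathcal R_k(w)\le Ck^{r/(3r+1)}\log^6k.
$$
*Moreover, with constants depending only on $A,B,Q,R$,*
$$
c\,\hat w^2k^{\frac{\nu-1}{3\nu-2}}\le\sup_{0<\|w\|\le\hat w}\mathcal R_k(w)\le C\,\hat w^2k^{\frac{\nu-1}{3\nu-2}}\log^6k.
$$

*Proof.* The first claim combines Theorems 1, 3 and 4. For the second lower bound, use Lemma 2 to choose $w$ with $r(w)=\nu-1$. For the second upper bound, cover the sphere of normalized vectors by finitely many of the neighborhoods in Theorem 4. Each has $r\le\nu-1$, and homogeneity supplies the factor $\hat w^2$. $\blacksquare$

For the rest of this section, $\alpha=r/(3r+1)$. When $r\ge1$ we have $3\alpha+\alpha/r=1$.

### A. Lower bound for all policies

The adversary spreads the gaps smoothly over a window of ages. Because $g$ vanishes at zero frequency, even a policy that knows this distribution gains almost nothing. The realized gaps nevertheless favor some ages by chance, and a model chosen in hindsight can exploit them. The adversary then moves to a later window. It continues to place a few disturbances at the favored ages, so that the hindsight model keeps its advantage.

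**Theorem 3.** *Under Assumptions 1 and 2, if $r=r(w)\ge1$, then $\mathcal R_k(w)\ge ck^\alpha$ for all large $k$.*

*Proof.* Let $\delta\in(0,\frac12)$ be a small constant to be fixed at the end. Until then, $c$ and $C$ do not depend on $\delta$. Set
$$
M=\lceil\delta k^\alpha\rceil,\qquad N=k/M,\qquad\ell=\lceil k^{\alpha/r}/\delta\rceil.
$$
As $k\to\infty$,
$$
N/\ell\to\infty,\qquad M\sqrt{\ell/N}\to\delta,\qquad N\ell^{-2r-1}\to\delta^{2r}. \tag{4}
$$

*Blocks.* Take $M$ consecutive blocks of $\Delta+\ell$ ages, starting at age $1$. Index the ages within a block by $[1-\Delta..\ell]$. Gaps will end only at positions in $[1..\ell]$, so Assumption 2 holds. By Lemma 1(ii), we may delete the inner products between different blocks.

For $\sigma\in\mathbb R^\ell$, define an array on a block by $(\mathcal G\sigma)_a=\sum_s\sigma_sg_{s-a}$. By (2), $\|\mathcal G\|\le1$. Suppose that a gap entering the block ends at position $s$ with probability $\sigma_s$, and otherwise passes through. With $S_a=1-\sum_{s<a}\sigma_s$, the expected saving of $y$ on this block is
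$$
\sum_a\big(2\langle y_a,(\mathcal G\sigma)_a\rangle-S_a\|y_a\|^2\big)\le\eta(\sigma):=\sum_a\frac{\|(\mathcal G\sigma)_a\|^2}{S_a}. \tag{5}
$$

*A law that is hard to exploit.* Let $\beta$ be the probability vector with $\beta_s$ proportional to $(s(\ell+1-s))^{2r+1}$ on $[1..\ell]$, extended by zero. Then $\beta_s\le C/\ell$ everywhere, and $\beta_s\ge c/\ell$ on the middle half. We claim that
$$
\eta(\beta)\le C\ell^{-2r-1}. \tag{6}
$$
Write $g(z)=(1-z)^r\tilde g(z)$, where $\tilde g$ has summable coefficients, and let $(\nabla\beta)_b=\beta_b-\beta_{b+1}$. Then $(\mathcal G\beta)_a=\sum_{i\ge0}\tilde g_i(\nabla^r\beta)_{a+i}$. By Cauchy–Schwarz and $S_{a+i}\le S_a$,
$$
\eta(\beta)\le C\sum_{b=1-r}^\ell\frac{(\nabla^r\beta)_b^2}{S_b}.
$$
Put $x=(\ell+1-b)/(\ell+1)$. The profile of $\beta$ vanishes to order $2r+1$ at both endpoints. Hence $|(\nabla^r\beta)_b|\le C\ell^{-r-1}x^{r+1}$ and $S_b\ge cx^{2r+2}$. Each summand is at most $C\ell^{-2r-2}$, which proves (6).

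*The adversary.* Let $h=\frac12c_0\sqrt{\ell/N}$, where $c_0\le1$ is the constant in (7) below. By (4), $Mh\le\delta$. Divide the gaps into $M$ consecutive phases, each containing between $N/2$ and $2N$ gaps. Given the earlier phases, the gaps of phase $i$ are drawn independently as follows.

- On entering a block $i'<i$, the gap ends at position $s$ with probability $h\sigma^{i'}_s$.
- On entering block $i$, the gap ends at a position drawn from $\beta$.

After phase $i$, let $\mu^i_s$ count its gaps that ended at position $s$ of block $i$, and set
$$
Y^i=\mathcal G^\top\mathcal G\mu^i,\qquad\sigma_s^i=\ell^{-1}\mathbf 1\{Y^i_s>0\}.
$$
A gap of phase $i$ reaches block $i$ with probability at least $1-Mh\ge\frac12$.

*Fluctuations.* We show that, for small $\delta$,
$$
\mathbb E\langle\sigma^i,Y^i\rangle=\frac1\ell\sum_s\mathbb E(Y_s^i)_+\ge c_0\sqrt{N/\ell}. \tag{7}
$$
Condition on the earlier phases. The matrix $\mathcal G^\top\mathcal G$ has absolute row sums at most $1$ and diagonal entries at least $\|g\|_2^2-k^{-2}$. For $s$ in the middle half, $Y_s^i$ is therefore a sum of at least $N/2$ independent copies of a variable $\xi$ with
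$$
|\xi|\le1,\qquad\mathbb E|\xi|\le C/\ell,\qquad\mathbb E\xi^2\ge c/\ell.
$$
Its variance $V$ is at least $cN/\ell\ge1$, and its fourth central moment is at most $3V^2+4V\le7V^2$. Hölder's inequality gives
$$
\mathbb E(Y_s^i-\mathbb EY_s^i)_+=\tfrac12\mathbb E|Y_s^i-\mathbb EY_s^i|\ge\tfrac12\sqrt{V/7}.
$$
The means are smaller. Since $\|\mathcal G\beta\|^2\le\eta(\beta)$, (4) and (6) give
$$
\frac1\ell\sum_s|\mathbb EY^i_s|\le\frac{2N\|\mathcal G\beta\|}{\sqrt\ell}\le C\delta^r\sqrt{N/\ell}.
$$
This proves (7). The argument used $h$ only through $Mh\le\frac12$, so the choice of $c_0$ is not circular.

*Comparison.* Let $q$ be the stationary array that equals $q^i=h\mathcal G\sigma^i$ on block $i$. Then $\|q^i\|^2\le h^2/\ell$. By Lemma 1(iii), the best model in hindsight saves at least as much as $q$.

On block $i$ during phase $i$, the expected saving of $q$ is at least
$$
2h\,\mathbb E\langle\sigma^i,Y^i\rangle-2Nh^2/\ell\ge c_0^2/2.
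$$
By (4)–(6), any policy saves at most $2N\eta(\beta)\le C\delta^{2r}$ there in expectation.

Now consider a gap of a later phase that enters block $i$. At that point $\sigma^i$ is already determined. By (5), the conditional expected saving of $q$ is at least $\|q^i\|^2$, and that of any policy is at most $\|q^i\|^2/(1-h)$. Summed over all gaps and blocks, the policy recovers at most $2kMh^3/\ell\le\delta M$.

The expected regret is therefore at least $M(c_0^2/2-C\delta^{2r}-\delta)-C$. Fixing a small $\delta$ completes the proof. $\blacksquare$

This adversary never observes the inputs, and all its disturbances fit in a horizon $T=O(k^{3/2}\Delta)$.

### B. A policy that matches the exponent

Set $\theta=k^\alpha L^3$ and $\rho=3\theta L$. The policy runs one scalar forecaster for each age $a$ and each of the $m$ input coordinates. The forecaster sees only the gaps with $\tau_j\ge a$. Its target $\gamma_j$ is the relevant coordinate of $g_{\tau_j-a}$, and the *mass* of the gap is $\omega_j=\|g_{\tau_j-a}\|\le1$.

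These gaps are grouped into consecutive *batches*. A batch closes as soon as its total mass reaches $\theta^2$. Within a batch, let $\Omega$ be the mass accumulated so far and $E$ the sum of the errors $\gamma_j-y_j$ so far. In batch $i$, the next forecast is the solution of
$$
y=\hat y_i+\partial_E\Phi(E-y,\Omega),\qquad\Phi(E,\Omega)=k^{-1}\cosh(E/\theta)\,e^{-\Omega/\theta^2}. \tag{8}
$$
It exists and is unique because the right side is continuous and decreasing in $y$. The first center is $\hat y_1=0$. With $E_i$ denoting the final value of $E$ in batch $i$, the next center $\hat y_{i+1}$ maximizes
$$
\Lambda_i(x)=2x\sum_{i'=2}^iE_{i'}-\frac12\sum_{j\text{ in batches }1,\dots,i}(y_j-x)^2
$$
over $[-1,1]$. The vector of forecasts is projected onto the unit ball before it is applied. By Lemma 1(i), it suffices to analyze the unprojected forecasts.

The potential is of the kind used in parameter-free online learning [15]. The implicit step follows the idea of defensive forecasting [16], and the centers are chosen by a follow-the-leader rule [17].

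**Theorem 4.** *Under Assumptions 1 and 2, let $w_0$ be normalized and let $r=r(w_0)$. There are a neighborhood of $w_0$ and a constant $C$ with the following property. For all large $k$, every normalized $w$ in the neighborhood and every admissible sequence of gaps, the policy above satisfies*
$$
J^\pi-\inf_pJ^p\le Ck^\alpha\log^6k.
$$

The proof uses two lemmas. Define the *level* $v_a\in(0,1]$ to be $\theta^2$ divided by the least number of gaps in a closed batch at age $a$. Put $v_a=0$ if no batch closes. Write $q=q^*$ and
$$
D_a=\sum_{j:\tau_j\ge a}\|y_{j,a}-q_a\|^2.
$$

**Lemma 3.** *The forecasts satisfy*
$$
\Gamma(q)-\Gamma(y)\le C\rho L+CL^3\sum_av_a-\frac12\sum_aD_a. \tag{9}
$$
*For every age $a$ and every interval $\mathcal I$ of gap indices, they also satisfy*
$$
\Big\|\sum_{j\in\mathcal I,\ \tau_j\ge a}(g_{\tau_j-a}-y_{j,a})\Big\|\le C\rho\Big(1+\theta^{-2}\sum_{j\in\mathcal I}\|g_{\tau_j-a}\|\Big). \tag{10}
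$$

*Proof.* Fix one forecaster and one step in batch $i$, and let $b=y-\hat y_i$. We have $\gamma^2\le\omega$, and $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. These facts, together with (8) and convexity, give
$$
\Phi(E-y+\gamma,\Omega+\omega)\le\Phi(E-y,\Omega)+b\gamma\le\Phi(E,\Omega)+b(\gamma-y).
$$
Summing from the start of the batch yields
$$
\Phi(E,\Omega)-k^{-1}\le\sum_jb_j(\gamma_j-y_j). \tag{11}
$$
Each summand equals $b_j(\gamma_j-\hat y_i-b_j)\le1$, and $\Omega\le2\theta^2$. Hence $e^{|E|/\theta}\le4e^2k^2$, so $|E|\le\rho$ at all times. An interval consists of closed batches, each of mass at least $\theta^2$, and at most two further pieces of batches. This proves (10).

Let $x$ be the relevant coordinate of $q_a$. We use the identity
$$
(y-\gamma)^2-(x-\gamma)^2=2b(y-\gamma)+2(x-\hat y_i)(\gamma-y)-(y-x)^2.
$$
By (11), the first term sums over a batch of mass $\Omega$ to at most $2k^{-1}(1-e^{-\Omega/\theta^2})\le2\Omega/(k\theta^2)$. The total mass over all ages is at most $k$, so these terms contribute at most $C$ altogether.

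If there are $i^*$ batches, the other two terms sum to
$$
2xE_1+\Big[\Lambda_{i^*}(x)-\sum_{i=2}^{i^*}2\hat y_iE_i\Big]-\frac12\sum_j(y_j-x)^2.
$$
For $i\geq2$, let $n_i\ge(i-1)\theta^2/v_a$ be the number of gaps in the first $i-1$ batches. Since $\Lambda_{i-1}''=-n_i$ and $\hat y_i$ is its constrained maximizer,
$$
\max\Lambda_i\le\max\Lambda_{i-1}+\max_{x'}\Big(2x'E_i-\frac{n_i}2(x'-\hat y_i)^2\Big)\le\max\Lambda_{i-1}+2\hat y_iE_i+\frac{2\rho^2}{n_i}.
$$
As $\Lambda_1\le0$, the bracket is at most $2\rho^2\theta^{-2}v_a(1+L)\le CL^3v_a$. Finally, $2xE_1\le2\rho|x|$. Summing over forecasters and using Lemma 1(iii) gives (9). $\blacksquare$

It remains to bound $\sum_av_a$. We will show that a high level forces either $q$ or $D$ to be large at nearby ages. The tool is an approximate inverse of $g$. It will be applied to nonnegative counts, so only its negative errors matter.

**Lemma 4.** *There are $\lambda_0\in(0,1]$, a geometric sequence of rates decreasing from $\lambda_0$, and a neighborhood of $w_0$ in which the following holds with uniform constants. First, $\sum_s\|g_s\|e^{\lambda_0s}\le2$. Second, for each $v\in(0,1]$ there are a rate $\lambda\ge cv$ in the sequence and a map $\varphi:\mathbb Z\to\mathbb R^m$ such that*
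$$
\|\varphi_s\|\le C\lambda^{1-r}e^{-3\lambda|s|}, \tag{12}
$$
*and $\psi_s=\sum_i\langle\varphi_i,g_{s-i}\rangle$ satisfies*
$$
\psi_s=0\ \ (s<0),\qquad\psi_0=1,\qquad\psi_s\ge-\tfrac18\min(v,\lambda)\ \ (s>0). \tag{13}
$$

*Proof.* Choose a unit vector $e$ such that, at $w=w_0$, the function $e^\top g(z)$ has a zero of order exactly $r$ at $1$. Let $\chi(z)=\det(I-zF)$. Then $H=\chi\,e^\top g$ is a real polynomial that depends linearly on $w$.

Take $\lambda_0$ so small that the first claim holds and, at $w_0$, all zeros of $H$ in the annulus $e^{-4\lambda_0}\le|z|\le e^{4\lambda_0}$ lie on the unit circle. By continuity of zeros, near $w_0$ there is a factorization $H=H_1H_2H_3$ into real polynomials depending continuously on $w$, where

- $H_1=\prod_{i=1}^r(z-\zeta_i)$ collects the zeros near $1$;
- $H_2$ is monic and collects the zeros near the other zeros on the unit circle;
- $H_3$ is bounded away from zero on the annulus.

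Pólya's theorem [18, §2.24] states that if a real polynomial is positive on $[0,\infty)$, then its product with some power $(1+z)^d$ has only positive coefficients. It applies to $H_2$ at $w_0$, and the same $d$ works nearby. Put
$$
V=\frac{(1+z)^dH_2}{H_2(0)},\qquad\varphi^0=\frac{(1+z)^d\chi}{H_2(0)H_3}.
$$
The polynomial $V$ has positive bounded coefficients and $V(0)=1$. The Laurent coefficients of $\varphi^0$ on the annulus are $O(e^{-4\lambda_0|s|})$, and $\varphi^0e^\top g=VH_1$. If $r=0$, we finish by taking $\lambda=\lambda_0$ and $\varphi=e\varphi^0$.

Suppose that $r\ge1$. Let $\kappa\ge1$ be a large constant, and use the rates $\lambda_0(4\kappa)^{-i}$, $i\ge0$. The intervals $(\lambda/\kappa,4\lambda)$ for distinct rates are disjoint. Among the $r+1$ largest rates not exceeding $v$, we can therefore choose one whose interval contains none of the numbers $\log(1/|\zeta_i|)$. This rate satisfies $cv\le\lambda\le v$.

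Set $\ell=\lceil\kappa/\lambda\rceil$. For each zero $\zeta$ of $H_1$, define
$$
h_\zeta(z)=\begin{cases}\displaystyle\sum_{s\ge1}\zeta^{s-1}z^{-s},&|\zeta|\le e^{-4\lambda},\\[3mm]\displaystyle-\zeta^{-1}\sum_{s=0}^{\ell-1}\Big(1-\frac s\ell\Big)(z/\zeta)^s,&|\zeta|\ge e^{-\lambda/\kappa}.\end{cases}
$$
In the first case $(z-\zeta)h_\zeta=1$. In the second case
$$
(z-\zeta)h_\zeta=1-\frac1\ell\sum_{s=1}^\ell(z/\zeta)^s,\qquad|\zeta|^{-s}\le \exp(2)\quad(0\le s\le\ell). \tag{14}
$$
Take $\varphi=e\,\varphi^0\prod_ih_{\zeta_i}$. Its coefficients are real because conjugate zeros fall in the same case.

The coefficients of each $h_\zeta$ are at most $C_\kappa e^{-4\lambda|s|}$ in modulus. With the submultiplicative weight $e^{3\lambda|s|}$, each $h_\zeta$ thus has weighted supremum norm $O(1)$ and weighted $\ell_1$ norm $O(1/\lambda)$. The weighted $\ell_1$ norm of $\varphi^0$ is $O(1)$. Young's inequality gives (12).

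Finally, $\psi(z)$ is $V$ times at most $r$ factors of the form (14). So $\psi-V$ is a polynomial with zero constant term. Its coefficients are at most $C'/\ell\le C'\lambda/\kappa$ in modulus, where $C'$ does not depend on $\kappa$. Taking $\kappa\ge8C'$ gives (13). $\blacksquare$

*Proof of Theorem 4.* Call an age *high* if $v_a>0$ and $v_a^r\ge k^{-\alpha}$. When $r=0$, every age with $v_a>0$ is high. At most $k/\theta^2$ ages have a closed batch, so when $r\ge1$,
$$
\sum_{a\text{ not high}}v_a\le k^{1-2\alpha-\alpha/r}=k^\alpha. \tag{15}
$$

*Locating a cluster of gaps.* Fix a high age $a$, and take $\lambda$ and $\varphi$ from Lemma 4 with $v=v_a$. Then $\lambda^{-r}\le Ck^\alpha$. Let $\mathcal I$ be the interval of gap indices spanned by a shortest closed batch at age $a$. Define
$$
\mu_b=\#\{j\in\mathcal I:\tau_j=b\},\qquad N_b=\#\{j\in\mathcal I:\tau_j\ge b\}.
$$
Thus $N_a=\theta^2/v$ and $\sum_s\|g_s\|\mu_{a+s}\ge\theta^2$.

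Let $a'$ maximize $\mu_be^{-\lambda|b-a|}$ over $b$. Denote the maximum by $W$, and put $X=\mu_{a'}$. The first claim of Lemma 4 gives $W\ge\theta^2/2$. Since $X\le k$, we obtain
$$
X\ge\theta^2/2,\qquad|a'-a|\le L/\lambda,\qquad\mu_b\le We^{\lambda|b-a|}\le Xe^{\lambda|b-a'|}. \tag{16}
$$
For $b\ge a$ we have $N_b\le N_a$. For $b<a$ we add the geometric bound on $\mu_b,\dots,\mu_{a-1}$. In both cases,
$$
N_b\le\frac{2X}v+\frac{2X}\lambda e^{\lambda|b-a'|}. \tag{17}
$$

*Applying the inverse.* For $b\in\mathbb Z$, let $Z_b=\sum_{j\in\mathcal I}g_{\tau_j-b}$. By (13) and (17),
$$
\sum_b\langle\varphi_{b-a'},Z_b\rangle=\sum_{j\in\mathcal I}\psi_{\tau_j-a'}\ge X-\tfrac18\min(v,\lambda)N_{a'}\ge X/2. \tag{18}
$$
We now bound the left side from above. By (2), $\sum_{b\le0}\|Z_b\|\le1$. For $b\ge1$ and $\tau_j\ge b$, write
$$
g_{\tau_j-b}=(g_{\tau_j-b}-y_{j,b})+q_b+(y_{j,b}-q_b).
$$
Apply (10) to the sum of the first terms and Cauchy–Schwarz to the sum of the last. With (16), (17) and $\lambda\ge cv$, this gives
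$$
\|Z_b\|\le Ce^{\lambda|b-a'|}\Big(\frac{\rho X}{\theta^2}+\frac Xv\|q_b\|+\sqrt{XD_b/v}\Big).
$$
Let $\mathcal A_af=\sum_{b\ge1}\lambda e^{-2\lambda|b-a'|}f_b$. These weights sum to at most $2$. Substituting into (18), using (12) and dividing by $X\ge\theta^2/2$, we find
$$
1\le Ck^\alpha\Big(\frac\rho{\theta^2}+\frac{\mathcal A_a\|q\|}v+\sqrt{\frac{\mathcal A_aD}{v\theta^2}}\Big),
$$
where $\|q\|$ denotes the sequence $(\|q_b\|)_b$. The first term is negligible, since $k^\alpha\rho/\theta^2=3/L^2$. One of the other two must therefore be bounded below by a constant, and so
$$
v_a\le C\big(k^\alpha\mathcal A_a\|q\|+L^{-6}\mathcal A_aD\big). \tag{19}
$$

*Summation.* Since $\lambda\ge cv_a\ge c/k$, only $O(L)$ rates occur. For a fixed rate and a fixed $b$, (16) bounds the total weight placed on $b$ by
$$
\sum_a\lambda e^{-2\lambda(|b-a|-L/\lambda)_+}\le CL.
$$
Sum (19) over the high ages, and use (15) and Lemma 1(iii). The result is
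$$
\sum_av_a\le Ck^\alpha L^3+CL^{-4}\sum_aD_a.
$$
Inserting this in (9) yields
$$
\Gamma(q)-\Gamma(y)\le Ck^\alpha L^6+\Big(\frac CL-\frac12\Big)\sum_aD_a.
$$
The last term is nonpositive for large $k$, and Lemma 1 completes the proof. $\blacksquare$

## V. Example

Two exponents already occur in the planar double integrator of [1], taken with terminal cost $P$. Along each axis, with time step $h$,
$$
A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\h\end{bmatrix},
$$
so $\nu=2$. The kernel of $B^\top$ is spanned by the position vector $e_1$, and $(I-F)e_1=(I-A^\top)e_1=-he_2$. By Lemma 2, $r(w)=1$ exactly when both position coordinates of $Pw$ vanish. For nonzero $w$ in this two-dimensional subspace, the adversarial regret is $k^{1/4}$ up to logarithmic factors. The regret for independent gaps is still of order $\log^2k$.

The disturbances simulated in [1] have no velocity component. For such a vector, $w^\top Pw>0$ forces a position coordinate of $Pw$ to be nonzero, so $r(w)=0$. If this vector recurs with the spacing of Assumption 2, dropping the timing model costs only $O(\log^6k)$, even against an adversary.

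## VI. Conclusion

For a known disturbance recurring at spaced times, we determined the cost of learning an age-dependent timing model. It is $(\frac12+o(1))\|g\|_2^2\log^2k$ for independent gaps with a common law. For adversarial gaps it is $k^{r/(3r+1)}$ up to logarithmic factors, and the largest possible $r$ is one less than the controllability index. We have not determined the exact logarithmic factors in the adversarial case. Upper bounds for disturbance values that change from one occurrence to the next, or for gaps shorter than Assumption 2 permits, also remain open.

## References

[1] S. Pfrommer and S. Sojoudi, "LQR control with sparse adversarial disturbances," arXiv:2209.10629, 2022.

[2] H. Feng and J. Lavaei, "Learning of dynamical systems under adversarial attacks," *IEEE Conference on Decision and Control*, 2021.

[3] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Transactions on Information Theory*, 42(6), 1996.

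[4] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," *COLT*, 2024.

[5] X. Chen and Y. Ma, "Polynomial-time minimax prediction for stationary renewal processes," arXiv:2611.01430, 2026.

[6] C. Fernandez, P. Gaillard, J. de Vilmarest and O. Wintenberger, "Online learning approach for survival analysis," arXiv:2402.05145, 2024.

[7] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[8] D. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[9] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[10] L.-B. Fiechtner and J. Blanchet, "Distributionally robust regret optimal LQR with common stage-law ambiguity," arXiv:2604.06158, 2026.

[11] G. Goel and B. Hassibi, "The power of linear controllers in LQR control," arXiv:2002.02574, 2020.

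[12] O. Sabag, G. Goel, S. Lale and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[13] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[14] J. Sethuraman, "A constructive definition of Dirichlet priors," *Statistica Sinica*, 4, 1994.

[15] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[16] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[17] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 69, 2007.

[18] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
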